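\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage[english, algosection, algoruled, noline]{algorithm2e}
\usepackage{hyperref}

\newcommand{\EXAMPLE}[1]{%
  \begin{center}\fbox{\begin{minipage}{0.95\textwidth}{\sf{}#1}\end{minipage}}%
  \end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\def\eps{\varepsilon}
\def\rmax{r_{\max}}
\def\rgen{r_{\mathrm{gen}}}
\def\rank{\operatorname{rank}}
\def\codim{\operatorname{codim}}

\title{Maximal symmetric tensor rank up to a nearly quadratic error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, for each fixed order $d\ge 4$, every complex symmetric tensor of
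dimension $n$ is a sum of at most
$\frac1n\binom{n+d-1}{d}+O(n^{2}(\log n)^{2d+1})$ symmetric tensors of rank
one. The first term is the lower bound obtained by counting parameters, and it
grows like $n^{d-1}$. The maximal Waring rank is thus determined up to an
additive error in which the exponent of $n$ does not depend on the order.

The proof constructs a short decomposition of the zero tensor whose
differential is surjective. It is assembled from orbits of random cyclic
groups, each of which eliminates exactly as many moment equations as it has
coordinates.

The construction is effective. For fixed $d\ge4$ and $\gamma>0$, a randomized
algorithm computes, for any given tensor and to any given precision, a
decomposition with $\frac1n\binom{n+d-1}{d}+O(n^{2+\gamma})$ terms. Its expected
number of bit operations is polynomial.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

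The moments and cumulants of a random vector are symmetric tensors. Writing such
a tensor as a sum of terms of rank one is a basic operation in source separation
and in data analysis, see \cite{CGLM}. In algebraic language, one writes a form
of degree $d$ in $n$ variables as a sum of $d$-th powers of linear forms. The
smallest possible number of powers is the \emph{rank}, or Waring rank, of the
form.

We work over $\CC$. The space of forms has dimension $N=\binom{n+d-1}{d}$ and a
linear form has $n$ coefficients. Hence the rank $\rgen$ of a general form and
the maximal rank $\rmax$ satisfy
\[
N/n\ \le\ \rgen\ \le\ \rmax .
\]
Alexander and Hirschowitz \cite{AH} proved that $\rgen=\lceil N/n\rceil$ for
$d\ge3$, with four exceptions. Much less is known about $\rmax$. Brachat, Comon,
Mourrain and Tsigaridas \cite{BCMT}, who extended Sylvester's decomposition
algorithm to any number of variables, list its determination among the open
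problems of the subject. They also ask for the complexity of their algorithm.

The maximal rank can be much larger than the generic one. It equals $d$ for
binary forms \cite{CS}, about twice $\rgen$, and some ternary monomials have
rank about $\frac32\rgen$ \cite{CCG}. For fixed $d$ and large $n$, the upper
bounds of Jelisiejew \cite{Je} and of Ballico and De Paris \cite{BD} are
asymptotic to $d\,\rgen$. Blekherman and Teitler \cite{BT} proved that
$\rmax\le2\rgen$. These bounds leave a gap of order $n^{d-1}$, which is the
order of the rank itself. For tensors of order three without symmetry,
Buczy\'nski and Micha{\l}ek \cite{BM} recently showed that the ratio of the
maximal to the generic rank tends to $1$. They use regular decompositions of
zero, which are our starting point too.

On the algorithmic side, the methods of \cite{BCMT,Nie} reach high ranks by
solving systems of polynomial equations, for which no polynomial time bound is
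known. Guarantees based on linear algebra, such as those of \cite{OO,SLK},
concern small formats or ranks far below $\rgen$.

The goal of this paper is to show that the gap between $\rmax$ and $\rgen$ is at
most nearly quadratic in $n$, however large the fixed order $d$ is.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $d\ge4$ and $n\ge3$, every
complex form of degree $d$ in $n$ variables has rank at most
\[
\frac1n\binom{n+d-1}{d}+d^{Cd}\,n^{2}(\log n)^{2d+1}.
\]
\end{theorem}

For fixed $d$, the quantity $N/n$ is a polynomial of degree $d-1$ in $n$. The
theorem says that all its terms of degree at least $3$ give the correct
asymptotic expansion of $\rmax$. The order may also grow: if $d\to\infty$ and
$d=n^{o(1)}$, then $N\ge(n/d)^d$ gives $\rmax-\rgen\le N^{o(1)}$.

Decompositions of almost the same length can be found efficiently, with no
genericity assumption on the input.

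\begin{theorem}\label{th:algo}
Fix $d\ge4$ and $\gamma>0$. There is a randomized algorithm which, given a form
$f$ of degree $d$ in $n$ variables over $\QQ(i)$ and an integer $p$, computes to
within $2^{-p}$ the coefficients of linear forms $\ell_1,\dots,\ell_r$ such that
\[
f=\ell_1^d+\dots+\ell_r^d,\qquad r\le \frac1n\binom{n+d-1}{d}+O(n^{2+\gamma}).
\]
The implied constant depends only on $d$ and $\gamma$. The output is always
correct, and the expected number of bit operations is polynomial in $n$, $p$ and
the bit size of $f$.
\end{theorem}

Below, we recall the bound $2\rgen$ and explain how we depart from it. In
Section~\ref{sec:form}, we restate the problem for an arbitrary set of
monomials, and show how to eliminate some of them. Section~\ref{sec:terr}
studies the Terracini matrices of orbits of cyclic groups. In
Section~\ref{sec:nested}, we iterate the elimination and prove
Theorem~\ref{th:main}. Section~\ref{sec:algo} contains the algorithm and an
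example.

\subsection{The doubling argument}

\begin{theorem}[Blekherman and Teitler \cite{BT}]
$\rmax\le2\rgen$.
\end{theorem}

Here is a way to see this. Take $\rgen$ general powers $\ell_i^d$ together with
their opposites. The sum is zero, and the differential of the sum with respect
to the linear forms is surjective. So every small form is a sum of $2\rgen$
powers, and by homogeneity so is every form.

Half of the terms are wasted, since a power and its opposite have the same
tangent space. We obtain the cancellation from a cyclic group instead. The sum
over an orbit involves only the invariant monomials. If the group is large,
there are about $n^2$ of them, and they can be cancelled one by one. Meanwhile,
for a random group, the tangent spaces along a suitable number of orbits are
exactly independent, and they account for all but a small fraction of the
monomials. We locate the remaining monomials and start again on them with a new
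group. The process ends after at most $\log n$ rounds.

Averaging over a group to remove moment equations is classical in cubature
\cite{So}. Passing a controlled remainder from one round to the next is in the
spirit of the differential Horace method \cite{AH} and of iterative absorption
in design theory \cite{GKLO}.

\subsection{Notation and preliminaries}

We write $[a]=\{1,\dots,a\}$, and $\Delta=\{\alpha\in\NN^n:|\alpha|=d\}$, so that
$|\Delta|=N$. We identify $\alpha$ with the monomial $x^\alpha$ and with a
multiset of $d$ \emph{indices} in $[n]$. The length of a tuple $Z$ of points is
$|Z|$. Vectors carry the Euclidean norm and matrices the operator norm, unless
stated otherwise. Logarithms are natural.

We use the inverse function theorem in the following form.

\begin{proposition}\label{prop:newton}
There is an absolute constant $c_0>0$ with the following property. Let
$\Psi:\CC^k\to\CC^l$ be a polynomial map with $\Psi(\xi)=0$, let $\Gamma$ be a
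right inverse of $D\Psi(\xi)$, and let $\mu\ge2$ bound both $\|\Gamma\|$ and
the values of $\|\Psi\|$ on the unit ball around $\xi$. If a polynomial map
$\tilde\Psi$ satisfies $\|\tilde\Psi-\Psi\|\le c_0\mu^{-3}$ on this ball, then it
has a zero in this ball at which $D\tilde\Psi$ has a right inverse of norm at
most $2\mu$.
\end{proposition}

\begin{proof}
By Cauchy's estimates,
$\|D\tilde\Psi(\xi+\Gamma v)-D\Psi(\xi)\|\le1/(2\mu)$ whenever
$\|v\|\le2c_0\mu^{-3}$, if $c_0$ is small enough. So
\begin{equation}\label{eq:iter}
v\ \longmapsto\ v-\tilde\Psi(\xi+\Gamma v)
\end{equation}
is a contraction of ratio $1/2$ of the ball $\|v\|\le2c_0\mu^{-3}$. Its fixed
point gives the zero, and there $\|D\tilde\Psi\,\Gamma-I\|\le1/2$.
\end{proof}

\section{Problem formulations}\label{sec:form}

\subsection{Polynomial decomposition and moments}

For $S\subset\Delta$ and a tuple $Z=(z_1,\dots,z_r)$ of points of $\CC^n$, put
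\[
\Phi_S(Z)=\Big(\sum_{i=1}^r z_i^\alpha\Big)_{\alpha\in S}\in\CC^S .
\]
Write a form as $f=\sum_\alpha\binom d\alpha f_\alpha x^\alpha$. Then
$f=\sum_i(z_i\cdot x)^d$ if and only if $\Phi_\Delta(Z)=(f_\alpha)_\alpha$. These
are the moment equations underlying the Hankel method of \cite{BCMT}.

The polarization identity
\[
2^{d-1}d!\;x_{i_1}\cdots x_{i_d}
=\sum_{\sigma_2,\dots,\sigma_d=\pm1}\sigma_2\cdots\sigma_d\,
(x_{i_1}+\sigma_2x_{i_2}+\dots+\sigma_dx_{i_d})^d
\]
shows that a vector of $\CC^S$ with $m$ nonzero coordinates equals $\Phi_S(Z)$
for some $Z$ of length $2^{d-1}m$.

\subsection{Regular decompositions of zero}

\begin{definition}
A \emph{regular zero} for $S$ is a tuple $Z$ such that $\Phi_S(Z)=0$ and
$D\Phi_S(Z)$ is surjective. The least length of a regular zero for $S$ is
denoted by $\rho(S)$.
\end{definition}

\begin{proposition}\label{prop:basic}
We have $\rmax\le\rho(\Delta)$, and $\rho(S)\le2^d|S|$ for every $S\subset\Delta$.
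\end{proposition}

\begin{proof}
On tuples of length $\rho(\Delta)$, the image of $\Phi_\Delta$ contains a
neighbourhood of $0$. It is a cone, so it is all of $\CC^\Delta$.

For the second claim, let $Y$ collect the $2^{d-1}|S|$ points which represent the
coordinate vectors of $\CC^S$ by polarization. If $\omega^d=-1$, then
$\Phi_S(Y,\omega Y)=0$. By Euler's identity, the image of the differential
contains $\Phi_S(y)$ for each point $y$ of $Y$. So it contains all the
coordinate vectors.
\end{proof}

\subsection{Elimination of monomials}

A \emph{weight} for $S$ is a vector $w\in\NN^n$ such that the numbers
$w\cdot\alpha$, $\alpha\in S$, are distinct. It orders $S$. If the rows of a
matrix are indexed by $S$, its \emph{greedy basis} is the set of those
$\alpha$ whose row is not a linear combination of rows of smaller weight.

The next result replaces $S$ by a smaller set. Its proof is a degeneration along
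a one-parameter subgroup of the torus, a technique used for dimensions of secant
varieties in \cite{Dr}.

\begin{proposition}\label{prop:elim}
Let $Y,Y^*$ be tuples with $\Phi_S(Y)+\Phi_S(Y^*)=0$. Let $B$ be the greedy
basis of $J=D\Phi_S(Y)$ for a weight $w$, and let $S'=S\setminus B$. Then
\[
\rho(S)\le|Y|+|Y^*|+\rho(S').
\]
\end{proposition}

\begin{proof}
Let $J_\alpha$ be the rows of $J$, and let $\Gamma_B$ be a right inverse of the
submatrix formed by the rows in $B$. For $\alpha\in S'$, we have
$J_\alpha=\sum_\beta c_{\alpha\beta}J_\beta$, where $\beta$ runs over the elements
of $B$ with $w\cdot\beta<w\cdot\alpha$. The linear form
$L_\alpha(u)=u_\alpha-\sum_\beta c_{\alpha\beta}u_\beta$ vanishes on the image of
$J$. For $t>1$, consider the linear isomorphism
\[
\Lambda_t:\CC^S\to\CC^B\times\CC^{S'},\qquad
u\mapsto\big((u_\beta)_{\beta\in B},\ (t^{-w\cdot\alpha}L_\alpha(u))_{\alpha\in S'}\big).
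\]
Write $t\circ z=(t^{w_1}z_1,\dots,t^{w_n}z_n)$ for a point $z\in\CC^n$, and
likewise for tuples. For $R>1$, $v\in\CC^B$ and a tuple $Z'$ of length
$\rho(S')$, put
\begin{equation}\label{eq:X}
U=\Gamma_B\big(v-\Phi_B(t\circ Z')\big),\qquad
X(v,Z')=\big(RY+R^{1-d}U,\ RY^*,\ t\circ Z'\big).
\end{equation}
Since $\Phi_S$ is homogeneous of degree $d$ and $\Phi_S(Y)+\Phi_S(Y^*)=0$,
Taylor's formula gives
\[
\Phi_S(X(v,Z'))=JU+\Phi_S(t\circ Z')+O_t(R^{-d}).
\]
The coordinates in $B$ of $JU+\Phi_S(t\circ Z')$ are those of $v$. For
$\alpha\in S'$, we have $L_\alpha(JU)=0$ and
$t^{-w\cdot\alpha}L_\alpha(\Phi_S(t\circ Z'))=\Phi_{\{\alpha\}}(Z')+O(1/t)$.
Therefore
\begin{equation}\label{eq:limit}
\Lambda_t\Phi_S(X(v,Z'))=\big(v,\Phi_{S'}(Z')\big)+O(1/t)+O_t(R^{-d}),
\end{equation}
uniformly on bounded sets.

If $Z_0'$ is a regular zero for $S'$, the map $(v,Z')\mapsto(v,\Phi_{S'}(Z'))$
vanishes at $(0,Z_0')$ with surjective differential. Choose $t$ large, and then
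$R$ large. By Proposition~\ref{prop:newton}, the left-hand side of
\eqref{eq:limit} also has a zero with surjective differential. By the chain
rule, its image under $X$ is a regular zero for $S$.
\end{proof}

The matrix $J$ has $n|Y|$ columns. If they are independent, then $|Y|=|B|/n$,
and only the points of $Y^*$ exceed the parameter count. We now construct such
tuples $Y$, with $Y^*$ short.

\section{Terracini matrices and cyclic groups}\label{sec:terr}

\subsection{General points}

For $E\subset\Delta$ and $y_1,\dots,y_K\in(\CC^*)^n$, the \emph{Terracini matrix}
is
\[
J_E(y_1,\dots,y_K)=\big(\alpha_j\,y_i^\alpha\big)_{\alpha\in E,\ (i,j)\in[K]\times[n]} .
\]
It is $D\Phi_E(y_1,\dots,y_K)$ up to nonzero factors on the columns. Let
$t_E(K)$ be its rank at general points. The following criterion adapts the
stationarity argument of {\AA}dlandsvik \cite{Ad} and of Blomenhofer and
Casarotti \cite{BC} to the action of a torus.

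\begin{proposition}\label{prop:toric}
Let $E\subset\Delta$ and $K\ge n$.
\begin{enumerate}
\item If $|E\setminus F|\ge(K+n)\codim F$ for all linear subspaces
$F\subset\RR^n$, then $t_E(K)=Kn$.
\item If $|E\cap F|\le(K-n)\dim F$ for all linear subspaces $F\subset\RR^n$, then
$t_E(K)=|E|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V(y_1,\dots,y_k)=V(y_1)+\dots+V(y_k)\subset\CC^E$ be the column space of the
Terracini matrix. The increments $\delta_k=t_E(k)-t_E(k-1)$ satisfy, at general
points,
\[
\delta_{k+1}=\dim V(y)-\dim\big(V(y)\cap V(y_1,\dots,y_k)\big).
\]
So they are nonincreasing, and they lie in $\{0,\dots,n\}$. We claim that
\begin{equation}\label{eq:stat}
\delta_{k+1}=\delta_{k+2}\quad\Longrightarrow\quad
t_E(k)\ge|E\setminus F|+k\dim F\ \text{ for some subspace }F.
\end{equation}

Let $\Omega$ be the open set of $k$-tuples at which the rank is $t_E(k)$, and let
$A$ be the intersection of the spaces $V(y_1,\dots,y_k)$ over $\Omega$. The torus
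$(\CC^*)^n$ preserves $\Omega$, hence $A$. It acts on $\CC^E$ by distinct
characters, so $A$ is the coordinate subspace $\CC^{E_0}$ for some
$E_0\subset E$.

Suppose that $\delta_{k+1}=\delta_{k+2}$. At general points, the inclusion
\[
V(y)\cap V(y_1,\dots,y_k)\ \subset\ V(y)\cap V(y_1,\dots,y_k,y')
\]
is then an equality. By symmetry, the left-hand side does not change when one
$y_i$ is replaced by the general point $y'$. After $k$ such replacements, we see
that it lies in $V(y_1',\dots,y_k')$ for a general tuple $(y_i')$. By continuity
this holds for every tuple in $\Omega$. Thus
$V(y)\cap V(y_1,\dots,y_k)=V(y)\cap A$.

Let $E_1=E\setminus E_0$ and let $F$ be the span of $E_1$. We have shown that
$\delta_{k+1}$ is the dimension of the projection of $V(y)$ to $\CC^{E_1}$,
which is $t_{E_1}(1)=\dim F$. As $A$ lies in the column space,
$t_E(j)=|E_0|+t_{E_1}(j)$ for $j=k$ and $j=k+1$. So the first and the
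$(k+1)$-st increments of $t_{E_1}$ both equal $\dim F$, and by monotonicity
$t_{E_1}(k)=k\dim F$. Since $E\setminus F\subset E_0$, this proves
\eqref{eq:stat}.

Among any $n+1$ consecutive values of $k\ge0$, one satisfies
$\delta_{k+1}=\delta_{k+2}$. For (1), take it in $[K,K+n]$. Then \eqref{eq:stat}
gives $t_E(k)\ge kn$, so the columns are independent for $k$ points, and hence
for $K$ points. For (2), take it in $[K-n,K]$. Then
$t_E(K)\ge t_E(k)\ge|E\setminus F|+|E\cap F|=|E|$.
\end{proof}

\subsection{Orbits}

Let $q>d$ be a prime, $\zeta=e^{2\pi i/q}$ and $h\in\FF_q^n$. Every
$S\subset\Delta$ is the disjoint union of its \emph{classes}
\[
S_\chi=\{\alpha\in S: h\cdot\alpha=\chi\},\qquad \chi\in\FF_q .
\]

\begin{proposition}\label{prop:orbit}
Let $g=\operatorname{diag}(\zeta^{h_1},\dots,\zeta^{h_n})$, let
$y_1,\dots,y_K\in(\CC^*)^n$, and let $Y$ consist of the $Kq$ points $g^sy_i$,
$s\in\FF_q$. Then $\Phi_S(Y)$ is supported on $S_0$. After invertible column
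operations, $D\Phi_S(Y)$ is block diagonal, with blocks
$J_{S_\chi}(y_1,\dots,y_K)$.
\end{proposition}

\begin{proof}
We have $(g^sy_i)^\alpha=\zeta^{s\,h\cdot\alpha}y_i^\alpha$, and summing over $s$
gives the first claim. Up to nonzero factors, the columns of $D\Phi_S(Y)$ are
$(\zeta^{s\,h\cdot\alpha}\alpha_jy_i^\alpha)_\alpha$. Apply the discrete Fourier
transform in $s$.
\end{proof}

\subsection{Balanced sets and random classes}

We need the hypotheses of Proposition~\ref{prop:toric} for all classes and all
subspaces at once. We will deduce them from an estimate on one matrix per class.

\begin{definition}
A nonempty set $P\subset\Delta$ is \emph{balanced} if
$|P\cap F|\le\frac{\dim F}{n}|P|$ for every linear subspace $F\subset\RR^n$.
\end{definition}

The following normalization goes back to Barthe \cite{Ba} and Forster \cite{Fo}.
We include a proof of the approximate version that we need.

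\begin{proposition}\label{prop:iso}
If $P$ is balanced and $\delta>0$, there is $A\in GL_n(\RR)$ such that the unit
vectors $v_\alpha=A\alpha/\|A\alpha\|$ satisfy
\[
\Big\|\frac n{|P|}\sum_{\alpha\in P}v_\alpha v_\alpha^{t}-I\Big\|\le\delta .
\]
\end{proposition}

\begin{proof}
For a positive definite matrix $Q$, let
$\varphi(Q)=\frac n{|P|}\sum_{\alpha\in P}\log(\alpha^tQ\alpha)-\log\det Q$.
A balanced set spans $\RR^n$. By Edmonds' theorem \cite{Ed}, the convex hull of
the indicator vectors of the bases contained in $P$ consists of the nonnegative
vectors of total sum $n$ whose sum on each subset is at most its rank. It
therefore contains the constant vector $n/|P|$. For each basis, Hadamard's
inequality gives $\prod\alpha^tQ\alpha\ge\det Q$, because the determinant of the
basis is a nonzero integer. Averaging, we get $\varphi\ge0$.

Write $Q=A^tA$, and let $G$ be the matrix whose norm is to be bounded. Then
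$\|G\|\le n$, and
\[
\varphi(A^te^{-sG}A)=\varphi(Q)-s\operatorname{tr}(G^2)+O(s^2)\qquad(0\le s\le1),
\]
with a constant independent of $A$. So $\|G\|\le\delta$ when $\varphi(Q)$ is
close enough to the infimum of $\varphi$.
\end{proof}

We will work inside the sets
\[
T_a=\{\alpha\in\Delta:\ \alpha[a]\ge d-2\},\qquad\text{where }
\alpha[a]=\alpha_1+\dots+\alpha_a .
\]
An element of $T_a$ can be listed as $d-2$ indices in $[a]$ followed by two
indices in $[n]$. Thus $|T_a|\le a^{d-2}n^2$, and $T_n=\Delta$.

\begin{proposition}\label{prop:hash}
Let $P\subset T_a$, and let $(u_\alpha)_{\alpha\in P}$ be vectors of norm at most
$1$ in a Euclidean space. Let $h$ be uniform in $\FF_q^n$, and assume that
$H=a^{d-2}n^2/q\ge1$. Then, for $\chi\in\FF_q$ and every even $m\ge2$,
\[
\EE\,\Big\|\sum_{\alpha\in P_\chi}u_\alpha-\frac1q\sum_{\alpha\in P}u_\alpha\Big\|^m
\le\big(5\,(md)^d\sqrt H\,\big)^m .
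\]
\end{proposition}

\begin{proof}
Let $\xi_\alpha=\mathbf 1_{h\cdot\alpha=\chi}-1/q$. Then $\EE\xi_\alpha=0$,
$|\xi_\alpha|\le1$ and $\EE|\xi_\alpha|\le2/q$. Expanding the norm, we bound the
left-hand side by the sum of $|\EE(\xi_{\alpha^1}\cdots\xi_{\alpha^m})|$ over
$(\alpha^1,\dots,\alpha^m)\in P^m$.

Since $q>d$, a nonzero coordinate of an exponent is nonzero in $\FF_q$. If some
index occurs in exactly one $\alpha^i$, then $\xi_{\alpha^i}$ is independent of
the other factors, and the term vanishes. We discard these tuples. If a tuple
has rank $k$ over $\FF_q$, then $k$ of its factors are independent random
variables, so its term is at most $(2/q)^k$.

Consider first the tuples with $k\ge m/2$. Listing the indices of the $\alpha^i$
gives $m(d-2)$ positions with $a$ possible values and $2m$ positions with $n$
possible values. Group together the positions which carry the same index. There
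are at most $(md)^{md}$ such partitions, and each part has at least two
positions. The number of choices for the index of a part is therefore at most
the square root of the product of the numbers of values of its positions. So
there are at most $(md)^{md}(a^{d-2}n^2)^{m/2}$ tuples, and they contribute at
most $2^m(md)^{md}H^{m/2}$.

For $k<m/2$, choose the places and the values of $k$ linearly independent
members, in at most $\binom mk(a^{d-2}n^2)^k$ ways. Each other member involves
only indices which occur in these, so it can be chosen in at most $(md)^d$ ways.
These tuples contribute at most
$(md)^{md}\sum_{k<m/2}\binom mk(2H)^k\le3^m(md)^{md}H^{m/2}$.
\end{proof}

\section{Nested sets of monomials}\label{sec:nested}

From now on $d\ge4$, and $\eps=d^{-C_0}$, where $C_0$ is a sufficiently large
absolute integer. An integer $a\ge1/\eps$ is \emph{admissible} if $a\le\eps n$
or $a=n$. We put $a^-=\lceil(1-\eps)a\rceil$ in the first case and $a^-=n$ in the
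second.

\begin{definition}
For $a$ admissible, a set $S$ has \emph{level $a$} if $T_{a^-}\subset S\subset T_a$.
\end{definition}

Thus $\Delta$ has level $n$. We will not know exactly which monomials survive an
elimination, only their level. The next proposition shows that this is enough.

\begin{proposition}\label{prop:bal}
Let $a$ be admissible, let $1\le b\le\eps a$, and let
$T_{a^-}\setminus T_b\subset P\subset T_a$. Then $P$ is balanced. Moreover,
$|P|\ge|T_a|/2$ and $|P|\ge a^{d-2}n^2/(2\,d!)$.
\end{proposition}

\begin{proof}
In this proof, implied constants and inverses of the positive constants $c$ are
at most $d^{O(1)}$, independently of $C_0$. So $O(\eps)$ is as small as we wish.
Put
\[
\tau=\frac{a^{d-2}n^2}{2(d-2)!}\ \text{ if }a\le\eps n,\qquad
\tau=\frac{n^d}{d!}\ \text{ if }a=n.
\]
If $a\le\eps n$, then $|T_a|\le\binom{a+d-3}{d-2}\binom{n+1}2$, and $P$ contains
all squarefree monomials with $d-2$ indices in $[a^-]\setminus[b]$ and two
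outside $[a]$. If $a=n$, it contains all squarefree monomials with no index in
$[b]$. In both cases, $|P|$ and $|T_a|$ are $(1+O(\eps))\tau$. This gives the last
two claims.

Let $F$ have dimension $m$ and codimension $s$, both positive, and let
$\sigma=s/n$. Suppose, for a contradiction, that
\begin{equation}\label{eq:out}
|P\setminus F|<\sigma|P|\le2\sigma\tau .
\end{equation}

\emph{The codimension is small.}
An affine space of dimension at most $m-1$ projects injectively to some $m-1$
coordinates. So it contains at most $\binom{m+e-1}e$ exponents of degree $e$. We
apply this to $F\cap\{\sum_j\alpha_j=d\}$. If $a=n$, take $e=d$. If $a\le\eps n$,
take $e=2$, after subtracting each exponent of degree $d-2$ supported on $[a]$.
In both cases,
\[
|P\cap F|\le(1+O(\eps))\frac{m(m+1)}{n^2}|P|\le(1-\sigma)(1-\sigma+O(\eps))|P|.
\]
Together with \eqref{eq:out}, this gives $\sigma=O(\eps)$.

Let $u_i$ be the image of the $i$-th coordinate vector in $\RR^n/F$. The $u_i$
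span a space of dimension $s$. A monomial lies in $F$ exactly when the sum of
the $u_i$ over its indices is zero. Note also that a monomial with at most one
index in $[b]$ is not in $T_b$, since $d\ge4$.

\emph{The case $a=n$.}
Let $u$ be a most frequent value of the $u_i$, and let $E=\{i:u_i\ne u\}$. Fix
$d-1$ distinct indices outside $[b]$, and add any index $i$. The resulting
monomial is in $P$. The indices $i$ for which it lies in $F$ all have the same
$u_i$, so at least $|E|$ choices give a monomial outside $F$. Each monomial is
obtained at most $d$ times, so $|P\setminus F|\ge c\tau|E|/n$. By \eqref{eq:out},
$|E|=O(s)=O(\eps n)$.

Call an index ordinary if it is not in $E\cup[b]$. There are $(1-O(\eps))\tau$
squarefree monomials in the ordinary indices, and they all have image $du$. By
\eqref{eq:out}, $u=0$, and hence $|E|\ge s$. A monomial with one index in $E$ and
$d-1$ distinct ordinary indices is then in $P\setminus F$. There are at least
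$(d-O(\eps))\sigma\tau$ of these, which contradicts \eqref{eq:out}.

\emph{The case $a\le\eps n$.}
Let $A=[a^-]$ and $W=[n]\setminus A$. Let $u_A$ and $u_W$ be most frequent values
of the $u_i$ on $A$ and on $W$. Let $E_A\subset A$ and $E_W\subset W$ be the sets
of indices where $u_i$ differs from these values.

We repeat the count above. Fixing $d-3$ distinct indices in $A\setminus[b]$ and
two in $W$, and adding an index in $A$, gives $|P\setminus F|\ge c\tau|E_A|/a$.
Fixing $d-2$ distinct indices in $A\setminus[b]$ and one in $W$, and adding an
index in $W$, gives $|P\setminus F|\ge c\tau|E_W|/n$. Hence $|E_A|=O(\sigma a)$ and
$|E_W|=O(\sigma n)$. In particular,
\[
|E_A|=O(\eps a),\qquad |E_A|=O(\eps s),\qquad |E_W|=O(\eps n).
\]

Call an index ordinary if it is not in $E_A\cup E_W\cup[b]$. There are
$(1-O(\eps))\tau$ squarefree monomials with $d-2$ ordinary indices in $A$ and two
in $W$. They have a common image, which must vanish by \eqref{eq:out}:
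\[
(d-2)u_A+2u_W=0 .
\]
Next, there are at least $c\tau a/n$ monomials with $d-1$ ordinary indices in $A$
and one in $W$. Their image is $(d-1)u_A+u_W=\frac d2u_A$. If $u_A\ne0$, then
\eqref{eq:out} gives $s\ge ca/2\ge10$, because $a\ge1/\eps$. If $u_A=0$, then
$u_W=0$. In either case the span of $u_A,u_W$ has dimension at most $s/10$. Thus
$s\le|E_A|+|E_W|+s/10$, and so $|E_W|\ge4s/5$.

Finally, take $d-2$ distinct ordinary indices in $A$, one ordinary index in $W$,
and one index $j\in E_W$. This monomial is in $P$ and has image $u_j-u_W\ne0$.
There are at least $(2-O(\eps))\tau|E_W|/n\ge(\frac85-O(\eps))\sigma\tau$ such
monomials, which contradicts \eqref{eq:out}.
\end{proof}

We can now pass from one level to the next.

\begin{theorem}\label{th:step}
Let $S$ have level $a$, and let $b$ be an integer with $1/\eps\le b\le\eps a$.
There is a set $S'\subset S$ of level $b$ such that
\[
\rho(S)\le\rho(S')+\frac{|S|-|S'|}{n}
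+d^{O(d)}\Big(\frac ab\Big)^{2d-4}n^2(\log n)^{2d},
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
\emph{Two initial segments.}
Put
\[
P^-=S\setminus T_b,\qquad
D=\{\alpha\in\Delta:\ \alpha[b]=d-2,\ \alpha[b^-]<d-2\},\qquad
P^+=P^-\cup D .
\]
We have $D\subset T_b\subset S$, and $P^+$ does not meet $T_{b^-}$. By
Proposition~\ref{prop:bal}, both $P^-$ and $P^+$ are balanced, and
$|S|\le2|P^+|$.

A random $w'\in[10N^2]^n$ is a weight for $\Delta$ with probability at least
$9/10$. Take such a $w'$, put $L=10dN^2$, and let
\begin{equation}\label{eq:w}
w=L^2\,\mathbf 1_{[b]}+L\,\mathbf 1_{[b^-]}+w'.
\end{equation}
This weight orders the monomials first by $\alpha[b]$, then by $\alpha[b^-]$, and
then by $w'$. So $P^-$ and $P^+$ are initial segments of $S$.

Let $\eta=|D|/|P^+|$. The set $D$ contains all monomials with $d-2$ indices in
$[b]\setminus[b^-]$ and two outside $[b]$. As $b-b^-\ge\eps b/2$, we get
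$\eta\ge d^{-O(d)}(b/a)^{d-2}$. For a sufficiently large absolute constant $C_1$,
put
\[
M_0=d^{C_1d}\,\eta^{-2}n^2\lceil\log n\rceil^{2d}.
\]
It is enough to prove the inequality with the error term $2^{d+2}dM_0$. If
$|P^+|<2dM_0$, it holds with $S'=T_b$, by Proposition~\ref{prop:basic}.
Otherwise, Bertrand's postulate provides a prime $q>d$ such that
\begin{equation}\label{eq:param}
M:=\frac{|P^+|}{q}\in[M_0,2M_0].\qquad\text{We put }\
\kappa=\frac Mn,\quad K=\Big\lfloor\Big(1-\frac\eta2\Big)\kappa\Big\rfloor .
\end{equation}
Since $\eta\kappa\ge5n$, we have
\begin{equation}\label{eq:K}
\Big(1-\frac{9\eta}{10}\Big)\kappa\le K-n,\qquad
K+n\le\Big(1-\frac\eta{10}\Big)\kappa .
\end{equation}

\emph{Choice of the group.}
Apply Proposition~\ref{prop:iso} to $P^+$ and to $P^-$ with $\delta=\eta/20$. We
obtain matrices $A^\pm$ and unit vectors $v_\alpha^\pm$. For $h$ uniform in
$\FF_q^n$, let
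\[
\Sigma_\chi^\pm=\sum_{\alpha\in P^\pm_\chi}v_\alpha^\pm(v_\alpha^\pm)^t .
\]
As $|P^-|=(1-\eta)|P^+|$, the expectations of $\Sigma^+_\chi$ and $\Sigma^-_\chi$
are within $\eta\kappa/20$ of $\kappa I$ and of $(1-\eta)\kappa I$, respectively.

We use Proposition~\ref{prop:hash} in the space of matrices with the Frobenius
norm, for an even $m$ between $(d+1)\log n$ and $3d\log n$. Here
$1\le H\le2\,d!\,M$, by Proposition~\ref{prop:bal}. By Markov's inequality,
\[
\|\Sigma_\chi^\pm-\EE\Sigma_\chi^\pm\|\le5e(md)^d\sqrt H\le d^{O(d)}(\log n)^d\sqrt M,
\]
except with probability $e^{-m}\le n^{-d-1}$. The right-hand side is at most
$\eta M/(20n)=\eta\kappa/20$ if $C_1$ is large, because $M\ge M_0$. There are
$2q\le2n^d$ such events. Moreover $\EE|S_0|=|S|/q\le2M$. So, with probability at
least $1-2/n-1/4\ge1/2$, we have $|S_0|\le8M$ and, for all $\chi$,
\begin{equation}\label{eq:spec}
\Sigma^+_\chi\succeq\Big(1-\frac\eta{10}\Big)\kappa I,\qquad
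\Sigma^-_\chi\preceq\Big(1-\frac{9\eta}{10}\Big)\kappa I .
\end{equation}
We fix such an $h$.

\emph{Ranks of the blocks.}
Let $F\subset\RR^n$ be a subspace. Let $\Pi^+$ be the orthogonal projection onto
$(A^+F)^\perp$, and $\Pi^-$ the orthogonal projection onto $A^-F$. The $v_\alpha^\pm$
are unit vectors, so \eqref{eq:K} and \eqref{eq:spec} give
\[
|P^+_\chi\setminus F|\ge\operatorname{tr}(\Pi^+\Sigma^+_\chi)\ge(K+n)\codim F,
\qquad
|P^-_\chi\cap F|\le\operatorname{tr}(\Pi^-\Sigma^-_\chi)\le(K-n)\dim F .
\]
By Proposition~\ref{prop:toric}, general points $y_1,\dots,y_K$ satisfy
\begin{equation}\label{eq:ranks}
\rank J_{P^+_\chi}(y_1,\dots,y_K)=Kn,\qquad
\rank J_{P^-_\chi}(y_1,\dots,y_K)=|P^-_\chi|\qquad\text{for all }\chi .
\end{equation}

\emph{Elimination.}
Let $Y$ consist of the orbits of these points, as in
Proposition~\ref{prop:orbit}. By \eqref{eq:ranks}, the rows of $D\Phi_S(Y)$ indexed
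by $P^-$ are independent. The rows indexed by $P^+$ have rank $Kqn$, which is the
number of columns. Both sets are initial segments, so the greedy basis $B$
satisfies
\[
P^-\subset B\subset P^+,\qquad |B|=Kqn=n|Y| .
\]
Hence $S'=S\setminus B$ satisfies $T_{b^-}\subset S'\subset T_b$, and
$|Y|=(|S|-|S'|)/n$. The vector $\Phi_S(Y)$ is supported on $S_0$. By polarization,
it is cancelled by a tuple $Y^*$ of length at most
$2^{d-1}\cdot8M\le2^{d+3}M_0$. Proposition~\ref{prop:elim} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Start with $S=\Delta$ and $a=n$. As long as $a\ge\eps^{-2}$, apply
Theorem~\ref{th:step} with $b=\lfloor\eps a\rfloor$, and replace $(S,a)$ by
$(S',b)$. There are at most $\log n$ rounds, and $a/b\le2/\eps$ in each of them.
The terms $(|S|-|S'|)/n$ add up to at most $N/n$. The last set lies in some $T_a$
with $a<\eps^{-2}$, so Proposition~\ref{prop:basic} bounds its value of $\rho$ by
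$d^{O(d)}n^2$. Therefore
\[
\rmax\le\rho(\Delta)\le N/n+d^{O(d)}n^2(\log n)^{2d+1}. \qedhere
\]
\end{proof}

\section{Decomposition algorithm}\label{sec:algo}

We now fix $d\ge4$ and $\gamma>0$, and let constants depend on them. Each
elimination may multiply the bit sizes by a polynomial factor. We therefore take
longer steps, so as to have a bounded number of rounds. Fix an integer
$k\ge2d/\gamma$, and let $\nu=\max(1/\eps,\lceil n^{1/k}\rceil)$. The notation in
Algorithm~\ref{algo} is that of the proof of Theorem~\ref{th:step}. Only its last
step depends on $f$.

\begin{algorithm}[ht]\caption{\textsc{Decomposition of nearly generic length}}\label{algo}
\KwIn{A form $f=\sum_\alpha\binom d\alpha f_\alpha x^\alpha$ in $n$ variables, and a precision $p$.}
\KwOut{The linear forms of a decomposition of $f$ of length at most $N/n+O(n^{2+\gamma})$, to within $2^{-p}$.}
\begin{enumerate}
\item Set $S:=\Delta$ and $a:=n$.
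\item \textbf{While} $a\ge\nu/\eps$:
\begin{itemize}
\item Set $b:=\lfloor a/\nu\rfloor$. If $|P^+|<2dM_0$, leave the loop.
\item Choose $q$ and $K$ as in \eqref{eq:param}.
\item Draw $h\in\FF_q^n$, $w'\in[10N^2]^n$ and $y_1,\dots,y_K\in[20dN]^n$,\\
until $w'$ is a weight, $|S_0|\le8M$, and \eqref{eq:ranks} holds.
\item Compute $B$, block by block, for the weight \eqref{eq:w}.
\item Record $Y$, $Y^*$ and $w$. Set $S:=S\setminus B$ and $a:=b$.
\end{itemize}
\item Take the regular zero for $S$ given by Proposition~\ref{prop:basic}.
\item Go through the rounds backwards, and lift this zero by \eqref{eq:X}.\\
This gives a regular zero $Z_0$ for $\Delta$.
\item For $\lambda$ large, solve $\Phi_\Delta(Z)=\lambda^{-d}(f_\alpha)_\alpha$ by the iteration \eqref{eq:iter} at $Z_0$.\\
Return the linear forms $\lambda z_i\cdot x$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:algo}]
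\emph{Length.}
There are at most $k$ rounds. In each of them $a/b\le2\nu$, so
$M_0=O(\nu^{2d-4}n^2(\log n)^{2d})=O(n^{2+\gamma})$. When the loop ends, either
$|S|\le(\nu/\eps)^{d-2}n^2$ or $|S|\le4dM_0$. As in the proof of
Theorem~\ref{th:main}, we get $|Z_0|\le N/n+O(n^{2+\gamma})$.

\emph{Step 2.}
For at least half of the vectors $h$, we have $|S_0|\le8M$ and \eqref{eq:ranks}
holds at general points. For such an $h$, condition \eqref{eq:ranks} follows from
the nonvanishing of a product of minors, which is a nonzero polynomial of degree
at most $2dN$ in the $y_i$. By the Schwartz--Zippel lemma, it vanishes at the
chosen points with probability at most $1/10$. So the expected number of draws
is bounded. The blocks are integer matrices of polynomial bit size. Column
operations preserve the relations between rows, so the tests, the set $B$ and
the coefficients $c_{\alpha\beta}$ of Proposition~\ref{prop:elim} are computed
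exactly, in polynomial time.

\emph{Sizes in step 4.}
For a regular zero, let $\mu$ be the maximum of $2$, of its norm, and of the norm
of the Moore--Penrose inverse of the differential there. The zero of step 3 has
$\log\mu\le n^{O(1)}$.

Consider one lift, starting from a zero with parameter $\mu'$. The matrix formed
by the rows of $J$ in $B$ is square. It is the product of an invertible block
diagonal integer matrix, of Fourier matrices, and of a diagonal matrix formed by
the inverses of the coordinates of $Y$. Hence $\|\Gamma_B\|$, like $\|Y\|$,
$\|Y^*\|$ and the $|c_{\alpha\beta}|$, is at most $2^{n^{O(1)}}$. The entries of $w$
are at most $n^{O(1)}$. On the unit ball around $(0,Z_0')$, the two error terms
in \eqref{eq:limit} are therefore bounded by
\[
(\mu')^{n^{O(1)}}\,t^{-1}\qquad\text{and}\qquad(\mu't)^{n^{O(1)}}R^{-d}.
\]
So Proposition~\ref{prop:newton} applies with $t$ and $R$ powers of $2$ whose
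logarithms are $n^{O(1)}\log\mu'$. If $\tilde\Gamma$ is the right inverse that it
provides, then $DX\,\tilde\Gamma\Lambda_t$ is a right inverse of $D\Phi_S$ at the
new zero. The new zero thus has $\log\mu\le n^{O(1)}\log\mu'$. There are at most
$k$ lifts, so $\log\mu\le n^{O(1)}$ throughout. The values of $t$ and $R$ can be
fixed in advance from these bounds.

\emph{Step 5.}
Apply Proposition~\ref{prop:newton} to $\Psi=\Phi_\Delta$ and
$\tilde\Psi=\Phi_\Delta-\lambda^{-d}(f_\alpha)_\alpha$. Its hypothesis holds for a
power $\lambda$ of $2$ whose logarithm is polynomial in $n$ and in the bit size
of $f$. The limit $Z$ of the iteration satisfies
$\Phi_\Delta(\lambda Z)=(f_\alpha)_\alpha$ exactly.

\emph{Precision.}
Steps 4 and 5 compute at most $k+1$ successive fixed points of contractions
\eqref{eq:iter} of ratio $1/2$, in which we take for $\Gamma$ the Moore--Penrose
inverse. The data of each contraction are the previous zero, rational numbers,
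and radicals of rational numbers. By the bounds above, each fixed point is a
Lipschitz function of its data on a neighbourhood of them, and the logarithms of
the Lipschitz constant and of the inverse radius are polynomially bounded. So it
suffices to work with $p$ plus polynomially many bits, and to perform as many
iterations.
\end{proof}

\subsection{An example}

The constants in Section~\ref{sec:nested} are large, but the mechanism of one
round can be seen on ternary quartics.

\begin{enumerate}
\item Split the monomials into classes.
\EXAMPLE{
Take $n=3$, $d=4$, $S=\Delta$, $q=5$ and $h=(0,1,2)$. Writing $031$ for
$x_2^3x_3$, the classes are
\[
\begin{array}{lll}
S_0=\{400,031,112\}, & S_1=\{310,022,103\}, & S_2=\{220,301,013\},\\
S_3=\{130,211,004\}, & S_4=\{040,121,202\}. &
\end{array}
\]
}
\item Cancel the sum over the orbits.
\EXAMPLE{
Take $K=1$ and $y_1=(1,1,1)$, so that $Y$ consists of the five points
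$(1,\zeta^s,\zeta^{2s})$. The vector $\Phi_\Delta(Y)$ equals $5$ on $S_0$ and $0$
elsewhere. The tuple $Y^*$ has three monomials to cancel.
}
\item Compute the greedy basis in each block.
\EXAMPLE{
The rows of the blocks are the exponents themselves. The first four blocks are
invertible. The last has rank $2$, since $(0,4,0)+(2,0,2)=2\,(1,2,1)$. Thus
$|B|=14$, and $S'$ consists of the heaviest monomial of $S_4$. Some block had to
be singular here, as ternary quartics are one of the exceptions in \cite{AH}. In
the proof of Theorem~\ref{th:step}, all blocks have independent columns.
}
\end{enumerate}

\section{Conclusions and future work}

In every fixed order $d\ge4$, we have determined the maximal rank of complex
symmetric tensors up to $O(n^2(\log n)^{2d+1})$. We have also shown that every
such tensor can be decomposed in expected polynomial time with
$O(n^{2+\gamma})$ more terms than the generic rank.

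Several questions remain open. Our method gives nothing new for cubics, or for a
fixed number of variables and growing degree. The algorithm does not find
shorter decompositions when they exist, and its exponent is far from practical.

The exponent $2$ comes from Proposition~\ref{prop:toric}, which requires at least
$n$ orbits, and hence classes of at least $n^2$ monomials. Can it be lowered to
$1$? That would be the limit of the method. Indeed, the points of a regular zero
for $\Delta$ span $\CC^n$, so the tangent space to its $GL_n$-orbit has dimension
$n^2$. This space lies in the kernel of the differential, and so
$\rho(\Delta)\ge N/n+n$. Deciding whether $\rmax=\rgen$ for large $n$ will need a
construction that depends on the tensor.

\begin{thebibliography}{99}

\bibitem{Ad} B.~{\AA}dlandsvik, Varieties with an extremal number of degenerate
higher secant varieties, \emph{J. Reine Angew. Math.} 392 (1988), 16--26.

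\bibitem{AH} J.~Alexander and A.~Hirschowitz, Polynomial interpolation in several
variables, \emph{J. Algebraic Geom.} 4 (1995), 201--222.

\bibitem{BD} E.~Ballico and A.~De Paris, Generic power sum decompositions and
bounds for the Waring rank, \emph{Discrete Comput. Geom.} 57 (2017), 896--914.

\bibitem{Ba} F.~Barthe, On a reverse form of the Brascamp--Lieb inequality,
\emph{Invent. Math.} 134 (1998), 335--361.

\bibitem{BT} G.~Blekherman and Z.~Teitler, On maximum, typical and generic ranks,
\emph{Math. Ann.} 362 (2015), 1021--1031.

\bibitem{BC} A.~Taveira Blomenhofer and A.~Casarotti, Nondefectivity of invariant
secant varieties, arXiv:2312.12335.

\bibitem{BCMT} J.~Brachat, P.~Comon, B.~Mourrain and E.~Tsigaridas, Symmetric
tensor decomposition, \emph{Linear Algebra Appl.} 433 (2010), 1851--1872;
arXiv:0901.3706.

\bibitem{BM} J.~Buczy\'nski and M.~Micha{\l}ek, The asymptotics of maximal rank
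of three-way tensors, arXiv:2611.34052.

\bibitem{CCG} E.~Carlini, M.~V.~Catalisano and A.~V.~Geramita, The solution to the
Waring problem for monomials and the sum of coprime monomials, \emph{J. Algebra}
370 (2012), 5--14.

\bibitem{CS} G.~Comas and M.~Seiguer, On the rank of a binary form,
\emph{Found. Comput. Math.} 11 (2011), 65--78.

\bibitem{CGLM} P.~Comon, G.~Golub, L.-H.~Lim and B.~Mourrain, Symmetric tensors
and symmetric tensor rank, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008),
1254--1279.

\bibitem{Dr} J.~Draisma, A tropical approach to secant dimensions,
\emph{J. Pure Appl. Algebra} 212 (2008), 349--363.

\bibitem{Ed} J.~Edmonds, Submodular functions, matroids, and certain polyhedra,
in \emph{Combinatorial Structures and their Applications}, Gordon and Breach,
1970, 69--87.

\bibitem{Fo} J.~Forster, A linear lower bound on the unbounded error
probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002),
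612--625.

\bibitem{GKLO} S.~Glock, D.~K\"uhn, A.~Lo and D.~Osthus, The existence of designs
via iterative absorption: hypergraph $F$-designs for arbitrary $F$,
\emph{Mem. Amer. Math. Soc.} 284 (2023), no.~1406.

\bibitem{Je} J.~Jelisiejew, An upper bound for the Waring rank of a form,
\emph{Arch. Math.} 102 (2014), 329--336.

\bibitem{Nie} J.~Nie, Generating polynomials and symmetric tensor decompositions,
\emph{Found. Comput. Math.} 17 (2017), 423--465.

\bibitem{OO} L.~Oeding and G.~Ottaviani, Eigenvectors of tensors and algorithms
for Waring decomposition, \emph{J. Symbolic Comput.} 54 (2013), 9--35.

\bibitem{SLK} B.~Shi, J.~Lindberg and J.~Kileel, Efficient tensor decomposition
via moment matrix extension, arXiv:2506.22564.

\bibitem{So} S.~L.~Sobolev, Cubature formulas on the sphere invariant under finite
groups of rotations, \emph{Dokl. Akad. Nauk SSSR} 146 (1962), 310--313.

\end{thebibliography}

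\end{document}
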